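# Rate-Optimal Deterministic Coresets via Balanced Trimming

Claude

*Autonomous unpublished manuscript*

## Abstract

Alpay and Alpay build deterministic uniform-weight coresets for empirical risk minimization (ERM) by discarding points of small total sensitivity. Their output can contain almost all of the data. We introduce *Balanced Trimming (BT)*, whose output size is governed by the best coresets the loss admits. Suppose that every weighting of the data has $\eta$-coresets of size $D\eta^{-a}$ for all $\eta$, where $a>1$. The proof that they exist may be nonconstructive. For arbitrary nonnegative losses, BT (i) trims the largest possible number of points at weight $1+\varepsilon$, up to a lower-order term, (ii) finds a uniform-weight coreset of size $O(nH\varepsilon^{-a})$, where $H$ is the sum of the $D$ largest sensitivity bounds, and (iii) finds a weighted coreset of size $O(D\varepsilon^{-a})$. All three bounds are tight. For finite hypothesis classes and for kernel ridge regression, BT runs in deterministic quasi-polynomial time, or in polynomial time with a polylogarithmic loss.

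## 1 Introduction

A coreset replaces an ERM objective by a short weighted sum that is accurate for every hypothesis. Most constructions are randomized [9]. Deterministic constructions of optimal size are known for quadratic losses [3, 7]. General-purpose methods, however, give bounds with extra dimension or logarithmic factors [5, 9, 14], and these bounds do not improve when a loss admits a rate better than $\varepsilon^{-2}$.

The main theorem of Alpay and Alpay [1] applies to every nonnegative loss. Their algorithm, ADUWT, removes points whose sensitivity bounds sum to at most $\varepsilon'=2\varepsilon/(1+\varepsilon)$ and gives the rest one common weight. When the bounds are equal, as in their logistic and SVM oracles, it keeps at least $(1-\varepsilon')n$ points. We retain determinism and the uniform weight, and obtain optimal size bounds. To do so we use the losses as well as their sensitivities, which we show is unavoidable.

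**Contributions.**

1. **Optimal trimming.** At weight $1+\varepsilon$, BT removes a $1-O((D/\varepsilon n)^{1/a})$ fraction of the optimal number of points (Thm. 3.3(i)).
2. **The price of a uniform weight.** Every weighted coreset bound $D\varepsilon^{-a}$ yields a uniform-weight bound at a cost of $O(n\max_i\bar s_i)$, and this cost is necessary (Thms. 3.3(ii) and 3.5).
3. **Derandomization with constant loss.** Every such bound is attained up to a constant by one deterministic algorithm (Thm. 3.3(iii)). The main tool is a deterministic search for long vectors in a spectrahedron (Prop. 4.2).
4. **Tractable oracles.** We cover kernel ridge regression in any dimension, and logistic regression and SVM in low dimension (Sec. 4).

## 2 Preliminaries: Coresets and Their Optimal Rate

Let $\ell_1,\dots,\ell_n:\mathcal F\to\mathbb R_{\ge0}$ be the losses of the data points. For $v\in\mathbb R^n$ write $L_v=\sum_i v_i\ell_i$. Put $L_S=L_{\mathbf 1_S}$ and $L=L_{\mathbf 1}$, and assume $L\not\equiv0$. Inequalities between functions are pointwise, and products of vectors are coordinatewise. Throughout, $a>1$ and $0<\varepsilon<1$.

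**Definition 2.1 (Coreset).** An *$\varepsilon$-coreset* of $w\ge0$ is a vector $v\ge0$ with $\operatorname{supp}v\subseteq\operatorname{supp}w$ and $|L_v-L_w|\le\varepsilon L_w$. Its size is $|\operatorname{supp}v|$. By default $w=\mathbf 1$. The coreset is *uniform* if $v=\alpha\mathbf 1_S$.

**Definition 2.2 (Sensitivity bounds).** These are numbers $\bar s_i$ with $\ell_i\le\bar s_iL$. Let $H(k)$ be the sum of the $\min(k,n)$ largest of them.

The ratio $H(k)/k$ is nonincreasing. Since $\sum_i\bar s_i\ge1$, we have $H(k)\ge k/n$ for $k\le n$.

**Definition 2.3 (Rate constant).** $D_a$ is the least positive integer such that, for all $\eta\in(0,1]$, every $w\ge0$ has an $\eta$-coreset of size at most $D_a\eta^{-a}$.

Every instance has $D_a\le n$. Any theorem giving size $D\eta^{-a}$ for weighted inputs shows $D_a\le\lceil D\rceil$.

**Definition 2.4 (Trimming capacity).** Let
$$\tau=\max\Big\{\sum_i x_i:\ x\in[0,1]^n,\ L_x\le\varepsilon'L\Big\}.$$
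Taking $x=\varepsilon'\mathbf 1$ shows that $\tau\ge\varepsilon'n$.

**Definition 2.5 (Matrix model).** A *matrix model of order $N$* consists of positive semidefinite $N\times N$ matrices $M_i$ such that, for all $v\in\mathbb R^n$,
$$L_v\ge0\iff M_v:=\sum_i v_iM_i\succeq0 .$$

A class of $N$ hypotheses has the model $M_i=\operatorname{diag}(\ell_i(f))_{f\in\mathcal F}$. Models are needed only for running times. We count real arithmetic operations, elementary functions, eigendecompositions and exact solutions of polynomial-size semidefinite programs (SDPs) as steps.

## 3 Balanced Trimming (BT)

To track cardinalities, add a dummy hypothesis $f_0$ with $\ell_i(f_0)=1$ for all $i$, and put $\mathcal F_+=\mathcal F\cup\{f_0\}$. The definitions of Section 2 continue to refer to $\mathcal F$.

Fix an integer $D\ge1$ and a sufficiently large absolute constant $K$. For $r\ge0$ with support $A$ of size $k\ge1$, and for $y\in\mathbb R^A$, define
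$$\|y\|_r=\min\{t\ge0:\ |L_{ry}|\le tL_r\text{ on }\mathcal F_+\},$$
$$\delta_k=2(KD/k)^{1/a},\qquad Q_r=\{y\in[-1,1]^A:\ \|y\|_r\le\delta_k\}.$$
The seminorm $\|y\|_r$ is at most $\|y\|_\infty$.

**Definition 3.1 (Direction oracle).** For $\theta\in(0,1]$, a *$\theta$-oracle* takes $r$ and returns $y\in Q_r$ with $\|y\|_2^2\ge\theta k$.

Section 4 constructs such oracles whenever $D\ge D_a$. With the constant $C_1$ and the subroutine Step of Lemma 3.2, set
$$\Lambda=K\Big(\frac{2C_1}{\theta}\Big)^aD,\qquad \Delta_k=\Big(\frac\Lambda k\Big)^{1/a},\qquad G=\frac1{1-(3/4)^{1/a}}+\frac1{1-(3/4)^{1-1/a}} .$$

> **Algorithm 1: Balanced Trimming.** The state is $x\in[0,1]^n$, and $k$ is its current number of fractional coordinates.
>
> **Trim mode.**
> 1. Let $x$ attain $\tau$.
> 2. While $k>0$, divide the fractional coordinates by $1+\Delta_k$, then apply Step.
> 3. Return $S=\{i:x_i=0\}$ with weight $1+\varepsilon$.
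>
> **Uniform mode.**
> 1. Put $\rho=H(D)/D$ and $p=(4G/\varepsilon)^a\Lambda\rho$. If $p\ge1$, return all points with weight 1.
> 2. Start from $x=p\mathbf 1$ and apply Step while $k>\Lambda$.
> 3. Return $S=\{i:x_i=1\}$ with weight $1/p$.
>
> **Weighted mode.**
> 1. Start from $x=\mathbf 1/n$ and apply Step while $k>(2G/\varepsilon)^a\Lambda$.
> 2. Return the weights $nx$.

**Lemma 3.2 (Rounding step).** *There is an absolute constant $C_1\ge1$ with the following property. Let $x\in[0,1]^n$ have $k\ge1$ fractional coordinates, and put $r_i=\min(x_i,1-x_i)$. With $O(k/\theta)$ oracle calls one finds $x'=\mathrm{Step}(x)\in[0,1]^n$ that has at most $3k/4$ fractional coordinates and satisfies*
$$|L_{x'}-L_x|\le\Delta_kL_r\quad\text{on }\mathcal F_+.\tag{1}$$

*Proof.* Let $A=\operatorname{supp}r$ and $J=\max(0,\lceil\log_2(1/\delta_k)\rceil)$. Start from $z=0\in\mathbb R^A$. For the current $z$, define
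$$\Phi(z)=\sum_{i\in A}\sqrt{1-z_i^2},\qquad A_j=\{i:\ 2^{-j-1}<1-|z_i|\le2^{-j}\}\quad(0\le j<J).$$
While some $j$ has $|A_j|\ge k/(4(j+1)^2)$, call the oracle on $r\mathbf 1_{A_j}$ and extend its answer $y$ by zeros. Replace $z$ by whichever of $z\pm2^{-j-1}y$ has smaller $\Phi$. Both points lie in $(-1,1)^A$.

On the segment between them, each coordinate $u$ indexed by $A_j$ satisfies $1-u^2\le3\cdot2^{-j}$. The second derivative of $\sqrt{1-u^2}$ is $-(1-u^2)^{-3/2}$. Averaging over the two signs shows that $\Phi$ falls by at least
$$\tfrac12\,2^{-2j-2}(3\cdot2^{-j})^{-3/2}\|y\|_2^2\ \ge\ \frac{\theta k\,2^{-j/2}}{168(j+1)^2}.$$
Since $L_{r\mathbf 1_{A_j}}\le L_r$, the move increases $\|z\|_r$ by at most
$$2^{-j-1}\delta_{|A_j|}\le2^{1-j}(j+1)^2\delta_k.$$
The ratio of this increase to the fall in $\Phi$ is at most $336(j+1)^42^{-j/2}\delta_k/(\theta k)$, which is $O(\delta_k/(\theta k))$ uniformly in $j$. Now $0\le\Phi\le k$ and $2^J\le k$. So the loop ends after $O(k/\theta)$ moves, with $\|z\|_r=O(\delta_k/\theta)$.

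At that point $\sum_j|A_j|\le\pi^2k/24<k/2$. Every other coordinate is within $2^{-J}\le\delta_k$ of $\pm1$, and we round it there. The resulting $z$ has at least $k/2$ entries equal to $\pm1$, and $\|z\|_r\le C_1\delta_k/\theta=\Delta_k$.

Both $x\pm rz$ lie in $[0,1]^n$ and satisfy (1). Each coordinate with $|z_i|=1$ is integral in at least one of them. Hence one of them has at least $k/4$ new integral coordinates. ∎

**Theorem 3.3 (BT guarantee).** *For every ERM instance, BT with the oracle of Lemma 4.1 or Proposition 4.2 returns:*

*(i) in Trim mode, a uniform $\varepsilon$-coreset of size at most $n-\tau+C_aD_a^{1/a}\tau^{1-1/a}$;*

*(ii) in Uniform mode, a uniform $\varepsilon$-coreset of size at most $C_a\,nH(D_a)\,\varepsilon^{-a}$;*

*(iii) in Weighted mode, an $\varepsilon$-coreset of size at most $C_aD_a\varepsilon^{-a}$.*

*Here $C_a$ depends only on $a$, and continuously. Given a matrix model of order $N$, the algorithm is deterministic, need not know $D_a$, and takes $\exp((\log 2nN)^{O(1)})$ steps. A deterministic variant takes $(2nN)^{O(1)}$ steps, with $C_a$ multiplied by $\log(2nN)$ in (i) and by $\log^a(2nN)$ in (ii) and (iii).*

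*Proof.* We prove the bounds in terms of $\Lambda$, assuming only that every oracle call succeeds. Section 5 supplies $\theta$ and $D$ and counts the steps.

Let $k_0,k_1,\dots$ be the values of $k$ at successive calls of Step. Then $k_{t+1}\le3k_t/4$. Summing geometric series on either side of any $m>0$ gives
$$\sum_t\Delta_{k_t}\min(k_t,m)\le G\Lambda^{1/a}m^{1-1/a}.\tag{2}$$

*(i)* Let $A$ be the fractional set of $x$, let $\tilde x$ be the vector after division, and let $x'=\mathrm{Step}(\tilde x)$. Then $x=\tilde x+\Delta_k\tilde x\mathbf 1_A$, and the vector $r$ used by Step satisfies $r\le\tilde x\mathbf 1_A$. By (1),
$$L_x-2\Delta_kL_{\tilde x\mathbf 1_A}\le L_{x'}\le L_x\quad\text{on }\mathcal F_+ .$$
Thus the final vector $\mathbf 1_U$ satisfies $L_U\le\varepsilon'L$. For $S=[n]\setminus U$ we obtain
$$(1-\varepsilon)L=(1+\varepsilon)(1-\varepsilon')L\le(1+\varepsilon)L_S\le(1+\varepsilon)L.$$
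Evaluating at $f_0$ shows that $\sum_i x_i$ never increases, and that it falls by at most $2\Delta_k\min(k,\tau)$ per iteration. By (2), $|U|\ge\tau-2G\Lambda^{1/a}\tau^{1-1/a}$.

*(ii)* If $p\ge1$, the size is $n\le pn$, so assume $p<1$. Every set $A$ of $k$ points satisfies $L_A\le H(k)L$ on $\mathcal F_+$; at $f_0$ this is the inequality $H(k)\ge k/n$. Also $H(k)\le\rho\max(k,D)$.

Consequently, as long as $L_x\le2pL$, a call of Step with $k>\Lambda\ge D$ has $L_r\le\min(2p,\rho k)L$. By (1) and (2), the accumulated error on $\mathcal F_+$ is at most
$$\rho\,G\Lambda^{1/a}(2p/\rho)^{1-1/a}L\le2Gp(\Lambda\rho/p)^{1/a}L=\tfrac12\varepsilon pL .$$
By induction, $L_x\le2pL$ therefore holds throughout. Dropping the last $k\le\Lambda$ fractional coordinates costs at most $\Lambda\rho L\le\frac14\varepsilon pL$. Hence $|L_S-pL|\le\varepsilon pL$ on $\mathcal F_+$. On $\mathcal F$ this is the coreset guarantee. At $f_0$ it gives
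$$|S|\le2pn=2K(8GC_1/\theta)^a\,nH(D)\,\varepsilon^{-a}.$$

*(iii)* Put $m=(2G/\varepsilon)^a\Lambda$. Every $k_t$ exceeds $m$, so (2) gives $\sum_t\Delta_{k_t}\le\varepsilon/2$. Since $r\le x$, repeated use of (1) yields
$$(1-\varepsilon/2)L\le nL_x\le e^{\varepsilon/2}L\le(1+\varepsilon)L\quad\text{on }\mathcal F_+ .$$
At $f_0$ this implies $\sum_i x_i<2$, so at most one coordinate equals 1. The size is at most $m+1$. ∎

**Remark 3.4 (Coreset size).** If a uniform coreset has weight at most $1+\varepsilon$, its omitted set $U$ satisfies $L_U\le\varepsilon'L$, so $|U|\le\tau$. This includes the output of ADUWT. Part (i) comes within a factor $1-C_a(D_a/\tau)^{1/a}$ of that limit on every instance. By returning the smaller of the two outputs, one never does worse than ADUWT.

For example, least squares and least absolute deviations in $\mathbb R^d$ have $\eta$-coresets of size $O(d/\eta^2)$ for all weights [3, 17]. So (i) removes at least $\varepsilon'n-O(\sqrt{\varepsilon nd})$ points from every data set. If the data are $n/d$ copies of each basis vector with zero labels, ADUWT removes at most $\varepsilon'n/d$.

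If $\bar s_i=O(1/n)$, part (ii) gives size $O(D_a\varepsilon^{-a})$, so one weight attains the best weighted rate. Rates with logarithms are also preserved. A bound $D\eta^{-2}\log^b(e/\eta)$ gives $D_a\varepsilon^{-a}=O_b(D\varepsilon^{-2}\log^b(e/\varepsilon))$ for $a=2+1/\log(e/\varepsilon)$.

### 3.1 Minimax optimality of the three bounds

**Theorem 3.5 (Matching lower bounds).** *Let $\varepsilon\le1/8$ and let $D\ge1$ be an integer.*

*(i) If $\varepsilon'n\ge D$, there is an instance with $D_a\le D+2$ and $\tau=\varepsilon'n$ on which every uniform $\varepsilon$-coreset has size at least $n-\tau+\frac16D^{1/a}\tau^{1-1/a}$.*

*(ii) Let $h\le n/2$ be a positive multiple of $\lceil D(8\varepsilon)^{-a}\rceil$. There is an instance with $D_a\le D+3$ and valid bounds $\bar s_i=2/h$ on which every uniform $\varepsilon$-coreset has size at least $\frac1{12}nH(D)(8\varepsilon)^{-a}$. Every $\varepsilon$-coreset of it has size at least $\frac12D(8\varepsilon)^{-a}$.*

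*Proof.* Fix $\gamma\in(0,1]$ and an integer $b\ge1$. Divide the points into a *base block* and several *types*. One hypothesis has loss 1 on the base block and 0 elsewhere. For each set $T$ of at most $b$ types, a hypothesis $f_T$ has loss 0 on the base block, $1+\gamma$ on the types in $T$, and 1 on the other types.

We claim that $D_a\le\lceil b\gamma^a\rceil+2$. Given weights, merge the base block into one point of its support, and do the same for each type. Let $W$ be the total weight of the types.

- If $\eta\ge\gamma$, put all of $W$ on one type. This gives an $\eta$-coreset of size at most 2.
- If $\eta<\gamma$, let $m=\lceil b\gamma/\eta\rceil$. Round each type's weight up or down to a multiple of $W/m$, preserving the sum. The error at $f_T$ is at most $b\gamma W/m\le\eta W$, and the size is at most $m+1\le(b\gamma^a+2)\eta^{-a}$.

This proves the claim.

*(i)* Take one base point, $n-1$ singleton types, $b=\lceil\varepsilon'n\rceil$ and $\gamma=(D/b)^{1/a}$. The base hypothesis and $f_\emptyset$ give $\tau=\varepsilon'n$. A uniform coreset must contain the base point, so its weight is at most $1+\varepsilon$. Its omitted set therefore satisfies $L_U\le\varepsilon'L$.

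At $f_\emptyset$ this gives $|U|\le b$. At $f_U$ it gives $(1+\gamma)|U|\le\varepsilon'(n+\gamma|U|)$. Hence
$$|U|\le\frac{\tau}{1+\gamma/2}\le\tau(1-\gamma/3).$$
Finally, $b\le2\tau$ implies $\gamma\ge\frac12(D/\tau)^{1/a}$.

*(ii)* Take $\gamma=8\varepsilon$ and $b=\lceil D\gamma^{-a}\rceil$. Use $b$ types of $h/b$ points each and $n-h$ base points. If a coreset misses the set $T$ of types, it has the same value at $f_T$ and $f_\emptyset$. So $(1-\varepsilon)(1+\gamma|T|/b)\le1+\varepsilon$, which forces $|T|<b/2$. This proves the last assertion.

For a uniform weight $\alpha$, evaluating at $f_\emptyset$ now gives $\alpha b/2\le(1+\varepsilon)h$. The base hypothesis then requires
$$|S|\ge\frac{(1-\varepsilon)(n-h)}\alpha\ge\frac{nb}{6h}\ge\frac1{12}nH(D)(8\varepsilon)^{-a}.\qquad∎$$

### 3.2 Why sensitivities alone do not suffice

A *separation query* submits $v\in\mathbb R^n$. The answer either confirms $L_v\ge0$ or gives the loss vector of some $f$ with $L_v(f)<0$.

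**Proposition 3.6 (Query lower bound).** *Let $\varepsilon\le1/8$. Consider classes of at most $N$ hypotheses with losses in $\{1,2\}$, so that $\bar s_i=2/n$ is valid. Suppose a deterministic algorithm sees only these bounds and answers to separation queries, and always returns an $\varepsilon$-coreset of size at most $n/2$. Then it makes at least $N-1$ queries in the worst case.*

*Proof.* Suppose $N-2$ queries always suffice. Answer as if the class were $\{1,2\}^n$. These answers are consistent with every subclass containing the returned vectors. So the algorithm stops within $N-2$ queries and outputs a support $S$ with $|S|\le n/2$.

Take the class consisting of the returned vectors, $\mathbf 1$, and $\mathbf 1+\mathbf 1_{[n]\setminus S}$. The last two have the same coreset value. Their true values have ratio at least $3/2>(1+\varepsilon)/(1-\varepsilon)$, a contradiction. ∎

These classes have $D_2=O(\log 2N)$ by Hoeffding's inequality, so they do have small coresets.

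## 4 Tractable Direction Oracles

Assume $D\ge D_a$, and fix $r$ with support $A$ of size $k$. If $k<KD$, then $Q_r$ is the whole cube and the oracle returns $\mathbf 1$. So assume $k\ge KD$. Let $g$ denote a standard Gaussian vector in $\mathbb R^A$.

### 4.1 Arbitrary losses

**Lemma 4.1 (Small coresets give many directions).** *There is a measurable map $Y:\mathbb R^A\to Q_r$ with $\|Y\|_2^2\ge k/64$ everywhere and $\mathbb E\langle g,Y(g)\rangle\ge k/21$. In particular, a $\frac1{64}$-oracle exists for every instance.*

*Proof.* Let $m=\lfloor k/K\rfloor\ge1$ and $\eta=\delta_k/2\le1$. For each $u\in\{0,1\}^A$, the weighting $ru$ has an $\eta$-coreset of size at most $m$. Write it as $r\,v(u)$. Then
$$|L_{r(u-v(u))}|\le\eta L_r\quad\text{on }\mathcal F.\tag{3}$$
By pigeonhole, some $m$-set $T$ contains $\operatorname{supp}v(u)$ for all $u$ in a family $\mathcal U$ of size at least $2^k/\binom km$. Put
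$$\psi(u)=(v(u),\langle r,u\rangle)\in\mathbb R^T\times\mathbb R,\qquad\mathcal B=\operatorname{conv}\{\pm\psi(u):u\in\mathcal U\}.$$
The standard volume bound, applied in the span of $\mathcal B$, covers $\mathcal B$ by $9^{m+1}$ translates of $\frac14\mathcal B$. For large $K$,
$$\tbinom km9^{m+1}\le(81eK)^{k/K}\le2^{k/10}.$$
So some $\mathcal V\subseteq\mathcal U$ with $|\mathcal V|\ge2^{0.9k}$ satisfies $\psi(u)-\psi(u')\in\frac12\mathcal B$ for all $u,u'\in\mathcal V$. We have $\sum_{j\le k/4}\binom kj\le2^{0.82k}$. By the Sauer–Shelah lemma, $\mathcal V$ realizes all $0/1$ patterns on some set $I$ with $|I|\ge k/4$.

Given $\sigma\in\{\pm1\}^I$, choose $u,u'\in\mathcal V$ with $u-u'=\sigma$ on $I$. Write
$$\psi(u)-\psi(u')=\sum_{w\in\mathcal U}c_w\psi(w),\qquad\sum_w|c_w|\le\tfrac12,$$
and define $y^\sigma=\frac12\big(u-u'-\sum_wc_ww\big)$.

The same combination of the vectors $v(\cdot)$ vanishes, so (3) gives $|L_{ry^\sigma}|\le\frac54\eta L_r$ on $\mathcal F$. The last coordinate of $\psi$ gives $L_{ry^\sigma}(f_0)=0$. Also $\|y^\sigma\|_\infty\le3/4$, so $y^\sigma\in Q_r$. For $i\in I$ we have $\sigma_iy_i^\sigma\ge1/4$, so $\|y^\sigma\|_2^2\ge k/64$.

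Let $Y(g)=y^\sigma$, where $\sigma$ is the sign pattern of $g$ on $I$. The coordinates of $g$ outside $I$ are independent of $Y(g)$. Therefore
$$\mathbb E\langle g,Y(g)\rangle\ge\frac k{16}\sqrt{2/\pi}\ge\frac k{21}.\qquad∎$$

### 4.2 Matrix models

Given a matrix model, let $M_r^{-1/2}$ denote the inverse square root of $M_r$ on its range. Define the block-diagonal matrix
$$W(y)=\frac{M_r^{-1/2}M_{ry}M_r^{-1/2}}{\delta_k}\ \oplus\ \frac{\langle r,y\rangle}{\delta_k\|r\|_1}\ \oplus\ \operatorname{diag}(y).$$
It is linear in $y$ and has order $N'=N+1+k$. The range of $M_{ry}$ lies in that of $M_r$, so $Q_r=\{y:\|W(y)\|_{\rm op}\le1\}$.

We use the following theorem of Kelley and Meka [12, Thm. 1.3]. For all $d,k$ and $\zeta\in(0,1/2)$, there is an explicit, efficiently computable map $\Gamma:\{0,1\}^s\to\mathbb R^k$ with
$$s=O\big(d^{O(1)}\zeta^{-2}\log(k/\zeta)\log(1/\zeta)\big)$$
such that, for a uniform seed $u$ and every polynomial $F$ of degree at most $d$,
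$$\big|\Pr[F(\Gamma(u))>0]-\Pr[F(g)>0]\big|\le\zeta .$$

> **Algorithm 2: Constant-factor oracle.** Take $\zeta=84^{-2}/8$ and $d=tq$, where $t=\lceil\log_4(k^3/\zeta)\rceil$ and $q=2\lceil\log_2N'\rceil$. For each seed $u$, maximize $\langle\Gamma(u),y\rangle$ over $Q_r$. Return the longest maximizer.

**Proposition 4.2 (Constant-factor oracle).** *Algorithm 2 is an $800^{-2}$-oracle. It takes $\exp((\log2nN)^{O(1)})$ steps.*

*Proof.* The running time follows from the seed length. For correctness we construct a low-degree polynomial map that usually lands in $2Q_r$. It is used only in the analysis.

Take $Y$ from Lemma 4.1, and write its Hermite expansion as $Y=\sum_jY_j$, with $Y_j$ of degree $j$. With $g'$ an independent Gaussian vector, put
$$Z(g)=\mathbb E_{g'}Y\big(\tfrac12g+\tfrac{\sqrt3}2g'\big)=\sum_j2^{-j}Y_j(g),\qquad P=\sum_{j\le t}2^{-j}Y_j .$$
By convexity, $Z(g)\in Q_r$. Only the linear part of $Z$ correlates with $g$, so $\mathbb E\langle g,Z\rangle\ge k/42$. Moreover $\mathbb E\langle g,Z\rangle^2\le k^2$. Cauchy–Schwarz now gives
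$$\Pr[\langle g,Z\rangle>k/84]\ge84^{-2}=8\zeta.\tag{4}$$

By orthogonality, $\mathbb E\|Z-P\|_2^2\le4^{-t}k$. So $\|Z-P\|_2\le1/k$ except with probability $\zeta$. Since $1/k\le\min(1,\delta_k)$, this event implies $P-Z\in Q_r$, and hence $P\in2Q_r$.

Consider three polynomial inequalities in $g$, each of degree at most $tq$:
$$\text{(a) }\operatorname{tr}\big(W(P(g))^q\big)\le N'2^q,\qquad\text{(b) }\|g\|_2^2\le4k,\qquad\text{(c) }\langle g,P(g)\rangle\ge k/100 .$$
We have just shown that (a) fails with probability at most $\zeta$. By Chebyshev's inequality, (b) fails with probability at most $2/(9k)\le\zeta$, because $k\ge K$. The event in (4), together with (b) and $\|Z-P\|_2\le1/k$, implies (c) for large $K$. So (c) holds with probability at least $6\zeta$.

Under the generator, (a) and (b) each fail with probability at most $2\zeta$, while (c) holds with probability at least $5\zeta$. Some $\hat g=\Gamma(u)$ therefore satisfies all three.

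Since $q$ is even, (a) gives $\|W(P(\hat g))\|_{\rm op}\le2(N')^{1/q}\le4$. Thus $P(\hat g)/4\in Q_r$. By (c), the maximizer $y$ for this seed has $\langle\hat g,y\rangle\ge k/400$. By (b), $\|y\|_2\ge\sqrt k/800$. ∎

**Proposition 4.3 (Polynomial-time oracle).** *There is a deterministic oracle with $\theta=1/(128\ln(2N+2n+2))$ that takes polynomially many steps.*

*Proof.* Maximize $\operatorname{tr}X$ subject to $X\succeq0$ and $\sum_{i,j}X_{ij}W(e_i)W(e_j)\preceq I$. For $y\in Q_r$ the matrix $yy^\top$ is feasible, so the optimum is at least $k/64$. Write the optimal $X$ as $\sum_{j\le k}u_ju_j^\top$ with orthogonal $u_j$. The matrices $V_j=W(u_j)\oplus(-W(u_j))$ satisfy $\sum_jV_j^2\preceq I$.

For symmetric $E,V$ and a uniform sign $\sigma$, Tropp [19, Cor. 3.3 and Lemma 4.3] gives
$$\mathbb E\operatorname{tr}e^{E+\sigma V}\le\operatorname{tr}e^{E+V^2/2}.$$
Put $\nu=\sqrt{2\ln(2N')}$. We can then choose signs one at a time so that
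$$\operatorname{tr}\exp\Big(\nu\sum_{j\le h}\sigma_jV_j+\frac{\nu^2}2\sum_{j>h}V_j^2\Big)$$
does not increase with $h$. Its initial value is at most $2N'e^{\nu^2/2}=e^{\nu^2}$. Hence $y=\nu^{-1}\sum_j\sigma_ju_j$ lies in $Q_r$, and $\|y\|_2^2=\operatorname{tr}X/\nu^2\ge\theta k$. ∎

### 4.3 Kernel ridge regression

Let $\ell_i(f)=(b_i-\langle f,\phi_i\rangle)^2+\frac\lambda n\|f\|^2$, where $f$ ranges over a Hilbert space.

**Proposition 4.4 (KRR model).** *This instance has a matrix model of order at most $n+2$.*

*Proof.* Factor the Gram matrix to obtain coordinates for the $\phi_i$. If they do not span the space, add one zero coordinate to represent the orthogonal complement. Set
$$M_i=(b_i,-\phi_i)(b_i,-\phi_i)^\top+\tfrac\lambda n(0\oplus I).$$
Then $L_v(f)=(1,f)^\top M_v(1,f)$. By scaling and continuity, this is nonnegative for all $f$ exactly when $M_v\succeq0$. ∎

The exact sensitivities are $\|M_{\mathbf 1}^{-1/2}M_iM_{\mathbf 1}^{-1/2}\|_{\rm op}$. The resulting coresets are valid on the whole space, and so on the ball used in [1].

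### 4.4 Logistic regression and linear SVM

Let $\ell_i(f)=\varphi(b_i\langle f,\phi_i\rangle)+\mu\|f\|^2$, where $\varphi$ is the logistic or hinge loss and $\mu=\lambda/n>0$. Assume $b_i=\pm1$, $\|\phi_i\|\le R$, and $f\in\mathbb R^d$ with $\|f\|\le B$. Put $\kappa=\max(1,R^2/\mu)$.

**Proposition 4.5 (Logistic and SVM coresets).** *The bounds $\bar s_i=8\kappa/n$ are valid. Up to constants, the sizes in Theorem 3.3 are attained by running BT on a subclass of $N$ hypotheses with*
$$\log N=O\big(d\log(2+nd\kappa B(R+\mu B)/\varepsilon)\big).$$
*In particular, Uniform mode returns $O_a(\kappa D_a\varepsilon^{-a})$ points.*

*Proof.* If $R\|f\|\le1/2$, the first term of $\ell_i$ is at least $1/4$. Otherwise the second is at least $1/(4\kappa)$. Therefore
$$\max\Big(\frac1{4\kappa},\mu\|f\|^2\Big)\le\ell_i(f)\le\frac32+\Big(\frac{R^2}2+\mu\Big)\|f\|^2 .$$
It follows that $\ell_i\le8\kappa\ell_j$ for all $i,j$, which proves the sensitivity bound.

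Each $\log\ell_i$ is $4\kappa(R+2\mu B)$-Lipschitz on the ball. A grid of the stated size thus approximates every loss vector coordinatewise within a factor $e^{\pm\xi}$, where $\xi=\varepsilon/(10n)$. Passing to a subclass does not increase $D_a$.

In Uniform and Weighted mode, run BT on the grid with tolerance $\varepsilon/2$. In Trim mode, replace $\varepsilon'$ by $e^{-2\xi}\varepsilon'$; the starting vector then has sum at least $e^{-2\xi}\tau\ge\tau-1$. In each case the required inequalities extend to the ball. ∎

## 5 Complexity: End-to-End Cost

We now finish the proof of Theorem 3.3. For an arbitrary class, take $D=D_a$ and $\theta=1/64$, by Lemma 4.1.

Given a matrix model, use Proposition 4.2 or 4.3, and try $D=1,2,4,\dots$. Both procedures always return a point of $Q_r$. Abandon a run as soon as that point is shorter than $\sqrt{\theta k}$. Every completed run satisfies the bounds proved in Section 3, and every run with $D\ge D_a$ completes. The first completed run therefore has $D\le2D_a$ and $H(D)\le2H(D_a)$. Substituting $\theta$ into $\Lambda$ gives the stated sizes.

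Each run makes $\sum_tO(k_t/\theta)=O(n/\theta)$ oracle calls. Trim mode solves one more SDP to find $\tau$. There are $O(\log 2n)$ runs, which gives both running times. ∎

## 6 Related Work and Discussion

**General losses.** Feldman and Langberg [9] give randomized and deterministic constructions whose size depends on total sensitivity and a combinatorial dimension. Karnin and Liberty [11] obtain additive-error coresets from discrepancy bounds. For $0/1$ losses, Brakensiek and Guruswami [5] determine sparsifier size up to a factor $\varepsilon^{-2}\log^6n$. Lovett, Meka and Wang [14] reduce the logarithmic loss, and Khanna, Putterman and Sudan [13] treat real values.

The closest algorithms that compete with an unknown optimum are those of Bansal [2] and Dadush et al. [6]. They are randomized and match hereditary discrepancy up to logarithmic factors. We know of no earlier deterministic quasi-polynomial construction that matches the optimal coreset rate of an arbitrary finite class up to a constant. Nor do we know of counterparts to Theorem 3.3(i) and (ii) for general losses.

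**Particular losses.** Sums of positive semidefinite matrices have deterministic sparsifiers of worst-case optimal size [3, 7]. For rank-one quadratic losses, the Kadison–Singer theorem [15] gives uniform coresets of size $O(n\max_i\bar s_i/\varepsilon^2)$, and it now has a deterministic polynomial-time version [10]. That bound is smaller than (ii). Theorem 3.5 shows that it cannot hold for general losses. Dai and Kosov [22] prove equal-weight results for $L_p$ under a Nikolskii condition, and Chhaya et al. [23] study deterministic $\ell_p$ coresets.

**Techniques.** Pigeonhole partial coloring and its iteration go back to Beck [4]. Wei and Yi [21] relate discrepancy to the size of summaries. Sparsifying by repeated partial coloring follows Reis and Rothvoss [17]. Optimizing a Gaussian objective over a convex body is the method of Eldan and Singh [8], which is related to that of Rothvoss [18]. Wang, Lau and Zhou [20] derandomize the latter for Schatten-norm balls of constant Gaussian measure. Proposition 4.2 needs only large Gaussian width, but takes quasi-polynomial time. Proposition 4.3 combines the rounding of Nemirovski, Roos and Terlaky [16] with a standard matrix pessimistic estimator.

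## 7 Conclusion and Open Problems

BT turns any weighted coreset rate $D\varepsilon^{-a}$ with $a>1$ into a deterministic construction, and into tight bounds for uniform weights. Two computational limitations remain. The constant-factor oracle is quasi-polynomial, and we do not know whether polynomial time is possible. For logistic regression and SVM, our running time is exponential in a polynomial of the dimension. By Proposition 3.6, avoiding dependence on the number of hypotheses would require structure beyond separation queries.
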